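# Populations That No Smaller Model Can Replace: The Worst-Case Cost of Marginals in Cooperative Coevolution and EDAs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cooperative Coevolutionary Algorithms (CCEAs) and univariate Estimation of Distribution Algorithms (EDAs) keep per-gene marginals where a genetic algorithm (GA) keeps whole individuals. We determine how much this can cost. Fix $0<\delta<1$, and let the population size $\mu\ge2$ be polynomial in the string length $M$. We construct a random fitness function which a deterministic crowding GA with $\mu$ individuals optimizes in polynomial time with high probability, provided that crossover is rare or begins after a warm-up. Every black-box algorithm that carries at most $(1-\delta)\mu M$ bits between generations needs $2^{\Omega(M)}$ evaluations to reach even a $1/M$ fraction of the optimal fitness. Within a generation it may use unlimited memory and any polynomial number of adaptive rounds fixed in advance. On these functions, every generational CCEA with $\lambda$ individuals per binary gene fails if $\log_2(\lambda+1)\le(1-\delta)\mu$, while a suitable one succeeds with $\lambda=2^\mu+1$.

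**Keywords:** Cooperative Coevolution, Estimation of Distribution Algorithms, Black-Box Complexity, Pebbling

## 1. INTRODUCTION

Vo, Panait and Luke [26] observed that CCEAs and univariate EDAs store the same object, namely one marginal distribution per gene. They noted that marginals give up information which an ordinary evolutionary algorithm retains. They also asked what would correspond, in a CCEA, to the Bayesian Optimization Algorithm (BOA).

Both points concern a premise of the two fields: that a population can be traded for something smaller. It is easy to defeat one particular EDA with one particular parameter setting. This leaves open whether a better update rule, more collaborators, an archive, or a richer model could always recover the loss at polynomial cost.

We show that in the worst case none of them can, unless the resulting model occupies almost as many bits as the population it replaces. The lower bound is exponential, needs no complexity assumption, and places no restriction on how the model is represented or updated. The population in question belongs to a textbook GA, started at random and run with rare or delayed crossover.

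A simple converse shows that the bound is tight for CCEAs. In this worst-case sense, $\lambda$ individuals per gene are worth about $\log_2\lambda$ whole individuals.

We first place CCEAs and EDAs in a common model. We then describe the GA and review earlier separations. After that we explain the construction and apply it to familiar algorithms. The formal statements and proofs come last.

## 2. COOPERATIVE COEVOLUTION AND EDAS

We maximize a function $f$ on $\{0,1\}^M$. A CCEA [24] assigns a population to each gene, and assesses an individual by joining it with collaborators from the other populations. Wiegand [27] showed that averaging over collaborators can draw the search toward broad, suboptimal peaks. Proposed remedies include taking the best of many collaborations [22, 26] and keeping an archive of informative collaborators [21].

A generational CCEA reassesses everyone in each generation. With $\lambda$ individuals per gene, all that it passes on is the number of ones in each population. This takes $M\log_2(\lambda+1)$ bits.

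Univariate EDAs such as UMDA [20], the compact GA [14] and PBIL [3] store these frequencies directly. So does CEDA, which was derived from a CCEA in [26]. BOA [23] stores a Bayesian network. By *generational BOA* we mean the form that draws each population afresh from the network and keeps nothing else.

### 2.1 A Common Model

These algorithms may hold a very large sample during a generation, but they then reduce it to a short summary. We restrict only the size of that summary and the number of adaptive rounds between summaries.

ALGORITHM 1: *An (S, d)-Algorithm*

```
Draw a random string ω, and choose a summary σ from ω
for g = 1, 2, ... do
  for at most d rounds (and at least one) do
    Choose a nonempty batch of strings, using ω, g, σ
      and the fitnesses seen so far in this generation
    Evaluate the batch
  Replace σ by any function of all this information,
    taking one of at most 2^S possible values
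```

The random string is independent of $f$. It is unlimited, may be reread, and does not count toward $S$. Computation is free. The parallel CCEA and the EDAs above have $d=1$, and a serial CCEA has $d=M$. Larger values of $d$ allow for local search.

## 3. POPULATIONS OF WHOLE INDIVIDUALS

Our GA is the steady-state form of Mahfoud's deterministic crowding [18].

ALGORITHM 2: *Deterministic Crowding*

```
Draw μ strings uniformly at random
loop
  Choose two distinct individuals uniformly as parents
  With probability p_c, form two children by one-point
    crossover; otherwise copy the parents
  Flip each bit of each child with probability 1/M
  Pair the children with the parents
  Each child replaces its partner if it is strictly fitter
```

The usual pairing minimizes the total Hamming distance. We also allow *positional* pairing, in which each child meets the parent that supplied most of its positions, with ties broken by a fixed rule. We consider two settings:

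- **Rare crossover:** $p_c=1/(\mu M^3)$ throughout. Small crossover rates also appear in [15].
- **Delayed crossover:** there is no crossover for $6\mu M^2$ steps, and $p_c=1/2$ afterwards.

Earlier separations in evolutionary computation concern restricted opponents. Jansen and Wegener [16] separated a GA from mutation-based algorithms, and Storch [25] separated population sizes within one algorithm. Lehre and Nguyen [17] proved an exponential lower bound for UMDA on a deceptive function, but Doerr and Krejca [8] showed that other parameters remove it.

Droste, Jansen and Wegener [11] proposed studying all algorithms with a given memory. Doerr and Winzen [9] found that even one stored string is surprisingly powerful. Doerr and Lengler [10] obtained exponential bounds by also imposing elitism.

Outside the field, it is known that some oracle problems require large memory. Examples come from convex optimization and feasibility [19, 4], and from graph labeling in cryptography [12, 13, 1]. Our lower bound uses the cryptographers' reduction to pebbling, together with a path-blocking argument in the style of Cook [7]. The new ingredient is a fitness landscape that makes an ordinary GA carry out such a labeling from a random start, while wasting only a $\delta$ fraction of its population's bits.

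## 4. MARGINALS VERSUS POPULATIONS

Theorem 1 in Section 6 applies whenever $\mu\ge2$ and $\delta^2M$ exceeds a constant multiple of $\log(M\mu d)$. It gives a random function with polynomially bounded integer values and a unique optimum. In either crossover setting, Algorithm 2 finds that optimum in $\mathrm{poly}(M,\mu,d)$ steps with probability $1-O(1/M)$. With overwhelming probability, an $(S,d)$-algorithm with $S\le(1-\delta)\mu M$ stays below a $1/M$ fraction of the optimal fitness for $2^{\delta^2M/500}$ evaluations.

The function arranges the individuals in a ring. Each has a long *body* and a short *tail*. An individual is stuck until crossover gives it the tail of its predecessor in the ring. The fitness then guides it to a new random body, one register at a time, and finally to a new tail, which its successor needs.

The guidance for a register is visible only while all the other registers are correct. An algorithm that forgets a body must therefore rebuild it from earlier ones. Doing so requires as much memory as it lacked in the first place.

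The initial individuals are anonymous, so they must first take distinct places in the ring. Each climbs to a random tag, and the tags are then ranked by crossover. This part borrows from population protocols [2, 6].

Theorem 2 gives the converse. A CCEA with $\lambda=2^\mu+1$ can reproduce Algorithm 2 with positional pairing, even if its populations learn about one another only through rewards. Under a mild condition on $f$, such a CCEA can run any program that fits in its populations. These simulations use population counts as digital memory and are not meant as practical algorithms.

### 4.1 Comparison and Results

Taking $\delta=1/2$, a GA with $\mu\ge\max(2,2S/M)$ individuals is exponentially faster on our functions than each algorithm below. We assume that $S$ is polynomial in $M$. The choice of selection rule and the number of collaborators do not matter.

| Algorithm | $S/M$ |
|---|---|
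| Generational CCEA of size $\lambda$; UMDA selecting $\lambda$ samples; compact GA with step $1/\lambda$ | $\log_2(\lambda+1)$ |
| The same, with an archive of $K$ complete solutions | $\log_2(\lambda+1)+K$ |
| PBIL or CEDA with $b$-bit marginals | $b$ |
| Generational BOA with in-degree $k$ and $\lambda$ samples | $O(k\log M+2^k\log\lambda)$ |

**The exchange rate.** On the function built for $\mu$, every generational CCEA with $\log_2(\lambda+1)\le(1-\delta)\mu$ needs exponential time. One with $\lambda=2^\mu+1$ needs only polynomially many evaluations.

**BOA.** Consider generational BOA with constant in-degree, polynomially many samples and generations, and fitnesses and scores of $O(\log M)$ bits. It can be run in $O(M\log M)$ bits with polynomial slowdown. We store the old and new networks, and rebuild a sample from the old network and $\omega$ whenever a rank or a count requires it.

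By Theorem 2(b), a CCEA with polynomial $\lambda$ emulates this algorithm on every $f$ for which $0^M$ ties with none of its neighbors. Thus BOA has a CCEA counterpart of polynomial size. A crowding GA with $\mu/\log M\to\infty$ has none with polynomial slowdown.

**Every individual counts.** Let $2\le\mu\le M^{1/3}$, $d=1$ and $\delta=1/(2\mu)$. For large $M$, any algorithm that stores only $\mu-1$ strings and their fitnesses needs $2^{M/(2000\mu^2)}$ evaluations. The memory-restricted model of [11] therefore forms a strict hierarchy in this range. For constant $\mu$, each step of the hierarchy is an exponential gap.

## 5. CONCLUSION

On some functions, a GA's population cannot be replaced by a model that is smaller by any fixed fraction. The obstacle is the amount of information kept, so neither extra collaborators nor a compact linkage model can remove it.

The result has three limits. The functions are constructed for the purpose, and say nothing about typical problems. The lower bound counts bits, so it does not cover infinite-population models with exact real arithmetic. Finally, the GA relies on crowding, on one-point crossover, and on an initial period without crossover. Is the population of a GA without niching, or with uniform crossover, also incompressible?

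## 6. PROOFS

### Notation

Let $\mu\ge2$, $d\ge1$ and $0<\delta<1$. We assume throughout that

$$\delta^2M\ge\kappa\log_2(M\mu d) \tag{1}$$

for a sufficiently large absolute constant $\kappa$. Put

$$B=\lceil60/\delta\rceil-1,\qquad m=\lfloor M/(B+1)\rfloor,\qquad W=\mu(B-1),$$

$$L=d+2W,\qquad D=(L+1)\mu,\qquad V=M(\mu+2+D).$$

Then $60\le B<m$ and $\delta M/62\le m\le\delta M/60$. By (1), each of the finitely many polynomials in $M,\mu,d$ used below is at most $2^{\delta m/100}$.

We cut a string into $B+1$ consecutive *registers*. The first $B$ have $m$ bits each and form the *body*. The last is the *tail*, whose length is at least $m$ and less than $2m$.

Let $A\subset\{0,1\}^m$ be a linear code of minimum distance at least $m/4$, whose size is the least power of two that is at least $\mu^3M^3$. It exists by the Gilbert–Varshamov bound, which provides such codes of every dimension up to $m/6$ for large $m$. We call its elements *tags* and order them lexicographically. Let $\hat A$ be the set of bodies $(a,\dots,a)$ with $a\in A$.

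**States.** For $a\in A$, $1\le i\le\mu$ and $1\le v\le V$, we introduce states $s(a,i)$, $t(a,i)$ and $r_v$. Their *heights* $h$ are $i$, $\mu+1$ and $\mu+1+v$ respectively.

Each state $q$ has one word $q[j]$ for each register $j$. The body words of $s(a,1)$ all equal $a$. All other words are independent and uniformly random, and we call them *labels*. The number $N$ of labels is polynomial in $M,\mu,d$. The label $q[B+1]$ is the *token* of $q$.

**Moves.** A move has a source, a destination and a witness.

| Rule | Source → destination | Witness |
|---|---|---|
| R1 | $s(a,i)\to s(a,i+1)$, for $i<\mu$ | any $s(a',i)$ with $a'>a$ |
| R2 | $s(a,i)\to t(a,i)$ | any $s(a',\mu)$ if $i=1$; $r_{i-1}$ if $i>1$ |
| R3 | $t(a,i)\to r_i$ | $t(a,i)$ |
| R4 | $r_{v-\mu}\to r_v$, for $v>\mu$ | $r_{v-1}$ |

**Stages.** For a move $q\to q'$ with witness $w$, and for $1\le j\le B$, *stage $j$* is the set of strings

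$$\big(q'[1],\dots,q'[j-1],\ *,\ q[j+1],\dots,q[B],\ w[B+1]\big).$$

Every state $q'$ also has a *stage $B+1$*, namely $(q'[1],\dots,q'[B],*)$. In both cases we call $q'$ the destination of the stage. Register $j$ is *free* and the other registers are *fixed*. The *value* of a string in the stage is

$$2M\,h(q')+2m(j-1)+\#\{\text{bits where register } j \text{ agrees with } q'[j]\}. \tag{2}$$

Values are ordered first by height, then by $j$, and then by agreement.

**The function.** The *base fitness* of a string is $Bm$ minus the Hamming distance from its body to $\hat A$. It is smaller than every value (2). We let $f(x)$ be the maximum of the base fitness of $x$ and its values in all stages that contain it. The unique optimum is $(r_V[1],\dots,r_V[B+1])$.

A string *shows* the label $q[j]$ if its register $j$ equals $q[j]$. It *unlocks* $q[j]$ if it lies in a stage $j$ with destination $q$. Given a string, the labels it shows determine which labels it unlocks. Together with the values of the unlocked labels, they determine its fitness.

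During a run, a state is *opened* once an evaluated string lies in a stage with that destination. It is *completed* once its token has been unlocked. A label is *premature* if an evaluated string shows it, although no string in an earlier round has unlocked it.

**LEMMA 1.** *Consider an algorithm that evaluates strings in rounds and has no prior information about $f$. Let $\Lambda$ be a fixed set of labels. The probability that all of them are premature within the first $Q$ evaluations is at most $(Q2^{-m})^{|\Lambda|}$.*

PROOF. Fix the algorithm's randomness and all labels outside $\Lambda$. For each assignment to $\Lambda$ that makes all its labels premature, record the index of the first evaluation showing each of them. There are at most $Q^{|\Lambda|}$ records, and there are at least $2^{m|\Lambda|}$ assignments in all. It suffices to prove that the record determines the assignment.

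Take two assignments with the same record, and suppose that their runs agree before some round. They then submit the same batch in that round. Each label of $\Lambda$ first shown in this round or earlier has the same value under both, because it can be read from the recorded string. The other labels of $\Lambda$ are not shown in this round. Being premature, they are not unlocked in it either.

The batch therefore receives the same fitnesses under both assignments. By induction the runs agree until all of $\Lambda$ has been shown, and so the assignments are equal. ∎

**LEMMA 2.** *Let $S\le(1-\delta)\mu M$ and $Q\le2^{\delta m/8}$. With probability at least $1-2^{-m/2}$, an $(S,d)$-algorithm opens no state $r_v$ with $v>D$ in its first $Q$ evaluations.*

PROOF. Fix $\omega$, and ignore everything after evaluation $Q$. Let $X_g$ be the set of labels that are premature for the part of the run beginning with generation $g$. These are the labels that the algorithm will show before it next unlocks them.

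*The sets $X_g$ are small.* By Lemma 1, $X_1$ is empty except with probability $NQ2^{-m}\le2^{-3m/4}$.

Now apply Lemma 1 to the algorithm started at a fixed generation from a fixed summary. Take a union bound over the generations, the summaries, and all sets of $W$ labels. Since $(B-1)m>M-3m\ge(1-\delta/20)M$, we get

$$P(\exists g:|X_g|\ge W)\le Q\,2^S(NQ2^{-m})^W\le Q\,2^{S-(1-\delta/4)(1-\delta/20)\mu M}\le2^{-\delta\mu M/2}.$$

The two failure probabilities sum to at most $2^{-m/2}$. From now on we assume that $X_1=\emptyset$ and that $|X_g|<W$ for all $g$.

*A dependency graph.* Take as vertices the labels $r_v[j]$ with $\mu<v\le D$. Include each of the following edges whose two ends are vertices:

$$r_v[i]\to r_v[j]\ \ (i<j),\qquad r_{v-1}[B+1]\to r_v[1],\qquad r_{v-\mu}[j+1]\to r_v[j]\ \ (j<B).$$

By R4, if $\ell'\to\ell$ is an edge, then every string that unlocks $\ell$ shows $\ell'$.

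For $1\le n\le L$, let *lap $n$* consist of the vertices with $n\mu<v\le(n+1)\mu$. Every edge stays within a lap or enters the next one. The vertices in lexicographic order of $(v,j)$ form a path, which we call the *spine*. It ends at $Z=r_D[B+1]$, and all edges point forward along it.

Next consider only the edges $r_v[1]\to r_v[B]$ and the edges of the third kind. Each vertex has at most one such edge entering it and at most one leaving it. Follow these edges from the $W$ vertices of lap 1 that have $j<B$. This gives $W$ disjoint paths, which we call *strands*, and each strand meets every lap.

*A path always remains open.* We claim that for every $g$, some path from lap 1 to $Z$ avoids $X_g$. For $g=1$ the spine does. Suppose that $P$ is such a path for $g$.

If a vertex of $P$ other than the first is unlocked in generation $g$, then its predecessor on $P$ is shown in the same round. That predecessor is not in $X_g$, so it was unlocked in an earlier round of generation $g$. Hence only the first $d$ vertices of $P$ can be unlocked in this generation, and they lie in the first $d$ laps.

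By definition, every label in $X_{g+1}\setminus X_g$ is unlocked in generation $g$. So the part of $P$ beyond lap $d$ avoids $X_{g+1}$.

Since $|X_{g+1}|<W$, some strand avoids $X_{g+1}$. The last $2W$ laps form $W$ disjoint consecutive pairs, so some pair $n,n+1$ with $n>d$ also avoids $X_{g+1}$. Follow that strand from lap 1 to lap $n$. Continue along the spine to a vertex of $P$ in lap $n+1$, and then follow $P$ to $Z$. This path proves the claim for $g+1$.

Since $Z$ lies beyond lap $d$, the same argument shows that it is never unlocked. Because $X_1=\emptyset$, it is never shown. The first string to open $r_{D+1}$ would have to show either $Z$ or a label of $r_{D+1}$ that has not been unlocked, and both are impossible. Repeating this step excludes $r_{D+2},\dots,r_V$. ∎

We now turn to the GA. Its initialization counts as one round, and so does each step. Put

$$t_0=6\mu M^2,\qquad T=t_0+16\mu^2M^2V/p_c,$$

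where $p_c$ is the crossover rate after step $t_0$. We call the run *regular* for as long as the following conditions hold.

- **G1.** In each register, the words of distinct states are at distance at least $m/4$.
- **G2.** Each mutation flips fewer than $m/16$ bits.
- **G3.** No label is premature.

By Hoeffding's inequality, a given pair of words violates G1 with probability at most $e^{-m/8}$. A given mutation violates G2 with probability at most $1/\lceil m/16\rceil!$. Lemma 1 handles G3. By (1) and a union bound, the run is regular for $T$ steps except with probability $1/(4M)$.

**LEMMA 3.** *Suppose that there is no crossover in the first $t_0$ steps. With probability at least $1-4/M$, there are distinct tags $a_1,\dots,a_\mu$ such that, after step $t_0$, individual $k$ lies in stage $B+1$ of $s(a_k,1)$, and no evaluated string has been in any other stage.*

PROOF. First suppose that every child competes with its own parent. Given the sequence of parent choices, the individuals are then separate hill climbers. Apply Lemma 1 to each climber on its own. Except with probability $1/(4M)$, conditions G1 and G2 hold and no climber shows a label before that same climber has unlocked it.

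In that case, the first stage a climber meets is stage $B+1$ of some $s(a,1)$, since every other stage requires showing a label. The climber accepts this string, and has then unlocked only the token of $s(a,1)$.

Suppose that a later mutant lies in a stage. Its fixed body registers cannot show labels, so they hold tags, and by G1 and G2 they hold $a$. The stage is therefore the same one, or stage 1 of a move with source $s(a,1)$. No such move has witness $s(a,1)$, so the second case is impossible. Hence the climber's body never changes again.

The bodies thus coincide with those of independent climbers that use only the base fitness. Each such climber needs at most $M$ improvements. Until it finishes, it makes one with probability at least $2/(e\mu M)$ per step. By a Chernoff bound, all of them reach $\hat A$ by step $t_0$, except with probability $\mu e^{-\Omega(M)}\le1/(4M)$.

At every time, the distribution of each of these bodies is invariant under translation by $\hat A$. Distinct translates are at distance at least $Bm/4$. So two given bodies are at distance less than $Bm/8$ with probability at most $1/|A|$. Summing over all pairs and times gives at most

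$$\frac{\mu^2(t_0+1)}{2|A|}\le\frac{3.5}{M}.$$

Outside this event the final tags are distinct. Moreover, by G2, both pairing rules do match every child with its own parent, so the GA coincides with the separate climbers. ∎

Renumber the individuals so that $a_1>\dots>a_\mu$. *Lineage $k$* is the sequence of states

$$s(a_k,1),\ \dots,\ s(a_k,k),\ t(a_k,k),\ r_k,\ r_{k+\mu},\ r_{k+2\mu},\ \dots$$

The lineages are disjoint, and heights increase along each of them.

A stage is *proper for lineage $k$* if its destination is in that lineage and, when $j\le B$, its source is the preceding state of the lineage. By G1, no string lies in proper stages of two different lineages. By *the stage of an individual* we mean a stage in which its fitness is attained.

**LEMMA 4.** *Assume the conclusion of Lemma 3. From step $t_0$ on, as long as the run is regular:*

1. *every stage containing an evaluated string is proper;*
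2. *every child in a stage of lineage $k$ competes with individual $k$;*
3. *individual $k$ is a fittest string among the evaluated strings in stages of lineage $k$.*

PROOF. We use induction on the steps. The claims hold at $t_0$, so assume that they hold before some later step.

By G3, a state not of the form $s(a,1)$ is first opened in stage 1 of a move whose witness is already completed. This has the following consequence.

> (★) If some $s(a,\mu)$ is completed, or some $t$-state or $r$-state is opened, then every $s(a_l,l)$ is completed.

Indeed, tracing witnesses back through R4, R3 and R2 leads to a completed state $s(a,\mu)$. By claim 1 it is $s(a_\mu,\mu)$. For $l>1$, opening $s(a_l,l)$ required a completed state $s(a',l-1)$ with $a'>a_l$. The only such state in a lineage is $s(a_{l-1},l-1)$. Downward induction on $l$ gives (★).

Now let $z$ be a child that lies in some stage $j$ with destination $q'$. Call a body register *inherited* if it is fixed in this stage, comes whole from one parent, and is fixed in that parent's stage. At most four body registers are not inherited: three may be free, and one may contain the cut. By G1 and G2, an inherited register holds the word of the same state in $z$ as in that parent.

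*Claim 1.* There are three cases.

First, suppose that $q'=s(a,1)$. Then $j=B+1$, and any inherited register shows that $q'$ belongs to a parent's lineage.

Second, suppose that $q'$ is some other state that has already been opened. It belongs to a lineage, so we need only check the source when $j\le B$. The source is uniquely determined unless the rule is R3. In that case the source $t(a,i)$ is also the witness, so by G3 it is completed. It therefore lies in a lineage, and must be $t(a_i,i)$.

Third, suppose that $q'$ is some other state that has not been opened. Then $j=1$ and the witness is completed. An inherited register shows that the source $q$ is the source or destination of the stage of a parent, say individual $k$. We check that $q'$ follows $q$ in lineage $k$.

- Under R3 or R4, the source $q$ has only one possible destination.
- Under R1, we have $q=s(a_k,i)$, and the witness is $s(a_l,i)$ with $i\le l<k$. So $s(a_k,i+1)$ is in lineage $k$.
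- Under R2, we have $q=s(a_k,i)$ with $i\le k$. By (★) and claim 3, individual $k$ has reached at least stage $B+1$ of $s(a_k,k)$. No earlier state is the source or destination of its stage, so $i=k$.

*Claim 2.* Let the stage of $z$ be proper for lineage $k$. Every inherited register comes from a parent of that lineage, so one parent is individual $k$. The other parent supplies at most two whole body registers, part of a third, and the tail. This is fewer than $5m<M/2$ positions, which settles positional pairing.

After mutation, $z$ is within distance $6m$ of individual $k$, and its sibling is within distance $6m$ of the other parent. This pairing has total distance at most $12m$. By G1 the parents are at distance at least $(B-2)m/4>14m$. The opposite pairing therefore has total distance greater than $2(14m-6m)=16m$, which settles Hamming pairing.

*Claim 3.* A child in no stage is less fit than both parents and is rejected. Any other child competes with the individual of its own lineage, and replaces it exactly when it is fitter. ∎

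**LEMMA 5.** *Under the assumptions of Lemma 4, suppose that the population does not contain the optimum. With probability at least $p_c/(2\mu^2M)$, the next step produces a child that is fitter than the individual of its lineage.*

PROOF. Say that an individual *rests at* $q$ if its stage is stage $B+1$ of $q$ and its tail is the token of $q$.

Suppose first that some individual does not rest. A string in a stage $j\le B$ whose free register is correct also lies in a stage $j+1$. So this individual has a wrong bit in its free register. With probability at least $1/(e\mu M)\ge p_c/(2\mu^2M)$, it is chosen, there is no crossover, and only that bit is flipped.

Now suppose that every individual rests. By Lemma 4, each rests at the last opened state of its lineage. None rests at a $t$-state, since its own token would place it in a stage of R3. We find a move whose source and witness are the resting states of two different individuals.

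Suppose that some individual $k$ rests at $s(a_k,i)$ with $i<k$, and take the least such $k$. By (★), no $t$-state or $r$-state is opened. By minimality, individual $i$ rests at $s(a_i,i)$. So R1 applies.

Otherwise every individual $k$ rests at $s(a_k,k)$ or at an $r$-state. Tracing witnesses as before shows that the opened $r$-states are $r_1,\dots,r_{v-1}$ for some $v\ge1$. We have $v\le V$, since an individual resting at $r_V$ is optimal.

- If $v=1$, individuals rest at $s(a_1,1)$ and $s(a_\mu,\mu)$, and R2 applies.
- If $1<v\le\mu$, individuals rest at $s(a_v,v)$ and $r_{v-1}$, and R2 applies.
- If $v>\mu$, individuals rest at $r_{v-\mu}$ and $r_{v-1}$, and R4 applies.

In each case, the source's body followed by the witness's tail lies in stage 1 of the move, and so has greater height than the source. To create this child, the GA must choose these two parents, cross them at the start of the tail, and leave the child unmutated. This has probability at least $(2/\mu^2)(p_c/M)(1/4)$. ∎

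**THEOREM 1.** *There is an absolute constant $\kappa$ with the following property. Let $\mu\ge2$, $d\ge1$ and $0<\delta<1$ satisfy (1). The random function $f$ defined above has a unique optimum, and its values are nonnegative integers bounded by $\mathrm{poly}(M,\mu,d)$. Moreover, with probabilities taken over both $f$ and the algorithm:*

*(a) Algorithm 2 with $\mu$ individuals, either pairing rule, and rare or delayed crossover finds the optimum within $T=\mathrm{poly}(M,\mu,d)$ steps with probability at least $1-11/M$.*

*(b) For every $(S,d)$-algorithm with $S\le(1-\delta)\mu M$, the probability that any of its first $2^{\delta^2M/500}$ evaluations has fitness at least $(\max f)/M$ is at most $2^{-\delta M/124}$.*

PROOF. (a) A crossover occurs in the first $t_0$ steps with probability at most $6/M$. Lemma 3 fails with probability at most $4/M$, and regularity fails with probability at most $1/(4M)$.

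The lineages contain at most $2V$ states in total, and each state accounts for at most $2M$ fitness values. A regular run therefore makes at most $4MV$ improvements after step $t_0$.

Call a step successful if it produces the child of Lemma 5. Also count every step as successful once the optimum has been found or regularity has failed. Given $f$ and the past, each step after $t_0$ is successful with probability at least $p_c/(2\mu^2M)$. So the number of successes up to step $T$ dominates a binomial variable with mean $8MV$.

By a Chernoff bound, there are more than $4MV$ successes except with probability $e^{-MV}$. In a regular run this forces the optimum to have been found. The failure probabilities sum to at most $11/M$.

(b) We have $\delta^2M/500\le\delta m/8$ and $m/2\ge\delta M/124$, so Lemma 2 applies. Outside its failure event, every fitness seen is less than $2M(\mu+2+D)=2V$, while $\max f>2MV$. ∎

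For the converse, call a CCEA *uncoupled* if each population acts only on its own contents, its index, the generation number, the shared random string, and the rewards of the current generation's teams. It may use these freely, both to choose the member it contributes to each team and to breed its successor.

A *program* has $S\ge M$ bits of memory and $c$ bits of control state. In each step, the control state tells it to read one memory bit, write one memory bit, or evaluate the string held in the first $M$ memory bits. The next control state is a function of the current one, the result of the step, and $\omega$.

**THEOREM 2.** *(a) On every fitness function, an uncoupled CCEA with $\lambda=2^\mu+1$ reproduces Algorithm 2 with positional pairing, using four evaluations per step.*

*(b) On every fitness function for which $0^M$ ties with none of its neighbors, an uncoupled CCEA with $\lambda=2^{\lceil S/M\rceil+c}+1$ reproduces any given program, using at most two evaluations per step.*

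PROOF. A population of size $2^b+1$ stores $b$ bits by keeping its number of ones between $1$ and $2^b$. It always contains both alleles, so it can contribute either one to a team.

(a) Population $p$ stores bit $p$ of each of the GA's $\mu$ individuals. The shared random string supplies the initial individuals, the parents, the cuts and the mutations. Each population can thus compute its own bit of both parents and both children, and these four teams are evaluated. The pairing depends only on the cut, so the four rewards tell every population which replacements to make.

(b) Population $p$ stores memory bits $p,p+M,p+2M,\dots$ and a copy of the control state. A write is carried out by the owner of the bit. For an evaluation, each population contributes its first memory bit.

For a read, we signal through rewards, as is done for multiplayer bandits [5]. The owner contributes the requested bit to one team, and all other populations contribute 0. A second team is $0^M$. The two rewards differ exactly when the bit is 1. In every case all populations learn the result of the step, and they update their copies of the control state identically. ∎
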